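\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[unicode]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{On the Escape Rates of Nonconvex Quadratic Programming Problems in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We study the minimization of a quadratic function whose quadratic part is a Legendre form, under finitely many convex quadratic constraints in a Hilbert space, without the recession condition (A) of Dong and Tam. Let $V(R)$ be the minimum over the feasible points of norm at most $R$. With two constraints, $V$ can follow any nonincreasing function $\varphi$ with $\int_1^\infty|\varphi(R)|R^{-2}dR<\infty$, up to an additive constant and a factor $1+o(1)$ in the radius. This happens even though the objective is coercive on every finite dimensional section of the feasible set and its feasible sublevel sets have only bounded components. In particular, approximate solutions of least norm can go to infinity at any prescribed rate. In the other direction, for any number of constraints, the Eaves conditions imply that $V(R)/R$ has a finite limit. The limit is zero if the objective is bounded below on every plane section, and the resulting estimate $V(R)=o(R)$ cannot be improved.
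\end{quote}

\section{Introduction}

A quadratic function attains every finite infimum on a polyhedron of $\RR^n$. This is the theorem of Frank and Wolfe \cite{FW}, and Eaves \cite{Eaves} showed that finiteness of the infimum can be tested along half-lines. Luo and Zhang \cite{LZ} proved that attainment survives one additional convex quadratic constraint but not two; see also Belousov and Klatte \cite{BK}. Further finite dimensional results were obtained by Bertsekas and Tseng \cite{BT}, Mart\'inez-Legaz, Noll and Sosa \cite{MNS}, Nguyen, Nguyen and Sheu \cite{NNS}, and Del Pia and Sommerfeld \cite{DS}. In Hilbert spaces, Bonnans and Shapiro \cite[Theorem 3.128]{BS} treated linear constraints by assuming that the quadratic part of the objective is a Legendre form. Under the same assumption, Dong and Tam \cite{DT} extended the Frank-Wolfe and Eaves theorems to finitely many convex quadratic constraints satisfying a recession condition, called (A). Problems with a single, possibly nonconvex, constraint were studied by Gonzalez Zerbo, Maestripieri and Mart\'inez Per\'ia \cite{GMM}.

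Let $f$ be the objective, $F$ the feasible set and $f^*=\inf_Ff$. The Frank-Wolfe argument of \cite{DT} takes a point $x^k$ of least norm in $\{x\in F\mid f(x)\leqslant f^*+1/k\}$ and uses (A) to show that $\{x^k\}$ is bounded. The example given there for the need of (A) lies in $\RR^3$, where a good deal remains true without (A). Indeed, in finite dimension the function
\[
V(R)=\min\{f(x)\mid x\in F,\ \|x\|\leqslant R\}
\]
is semialgebraic. If there is no solution, $f^*$ is therefore approached along a continuous feasible curve, at a rate given by a rational power of $R$. We refer to Pham \cite{Pham} for such results on polynomial programs, and to Nguyen \cite{Ng} for explicit escape rates in a conic model. As a Legendre form is coercive on a subspace of finite codimension, one might hope for similar weakened versions of the theorems of \cite{DT}: a bound on the growth of $\|x^k\|$, a minimizing curve, or an Eaves test which uses finite dimensional sections of $F$ instead of half-lines.

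Our aim is to show that none of these holds, and to find an estimate which does. For objectives with a Legendre quadratic part we prove the following.

1) Let $\varphi\leqslant-2$ be nonincreasing with $\int_1^\infty|\varphi(R)|R^{-2}dR<\infty$. There is a problem with two convex quadratic constraints such that
\[
\varphi(R)\leqslant V(R)\leqslant\varphi\big((1-o(1))R\big)\qquad\text{for large }R,
\]
while $f$ is coercive on every finite dimensional section of $F$ and unbounded above on every unbounded connected subset of $F$ (Theorem \ref{thm:main}). In particular, any nondecreasing sequence tending to infinity is asymptotic to $\|x^k\|$ for some such problem. For this last statement, the objective and all Hessians can be fixed in advance, and the objective has only one negative eigenvalue (Corollary \ref{cor:rate}).

2) For any number of convex quadratic constraints, if $f$ is bounded below on every half-line of $F\ne\emptyset$, then $V(R)/R$ has a finite limit. The limit can be negative only if $f\to-\infty$ along a feasible parabola (Theorem \ref{thm:eaves}). Thus boundedness below on plane sections gives $V(R)=o(R)$. Even coercivity on all finite dimensional sections gives no better estimate (Example \ref{ex:sharp}).

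Two constraints and one negative eigenvalue are the least possible for an unsolvable problem of the kind in 1) (Theorem \ref{thm:min}).

The use of a product of two paraboloids, with the product of their heights in the objective, comes from the example of Luo and Zhang in $\RR^4$ \cite[Example 2]{LZ}. We make one paraboloid infinite dimensional, so that partial minimization gives a Tikhonov functional. It is classical that Tikhonov regularization can converge arbitrarily slowly (see \cite{EHN}). Here, however, infinitely many local minimum values have to be prescribed exactly. We do this with the Stieltjes inversion formula and a fixed point argument.

Section 2 collects the facts we use. The constructions and the general estimate are in Section 3, and Section 4 states what remains open.

\section{Preliminaries}

Throughout, $\HH$ is a real Hilbert space, operators are linear and continuous, and $\rightharpoonup$ denotes weak convergence. A \emph{section} of a set is its intersection with an affine subspace. It is a \emph{plane section} if this subspace has dimension at most two.

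\begin{definition}[\cite{Hestenes}]
Let $T$ be self-adjoint. The form $Q(x)=\ip x{Tx}$ is a \emph{Legendre form} if it is weakly lower semicontinuous and if $x^k\rightharpoonup x$ together with $Q(x^k)\to Q(x)$ implies $x^k\to x$.
\end{definition}

Nonnegative forms are weakly lower semicontinuous, and adding one to a Legendre form gives a Legendre form. If $T$ is a positive multiple of the identity plus an operator of finite rank, then $Q$ is a Legendre form. See \cite{BS,Hestenes} for these facts. We also use two direct consequences of the definition.
\begin{itemize}
\item[(L1)] A subspace on which a Legendre form vanishes is finite dimensional. Otherwise it would contain an orthonormal sequence, which tends to $0$ weakly but not strongly.
\item[(L2)] A nonnegative Legendre form satisfies $Q(x)\geqslant\delta\|x\|^2$ on $(\ker T)^\perp$ for some $\delta>0$. Otherwise a sequence of unit vectors of $(\ker T)^\perp$ would converge strongly to an element of $\ker T$.
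\end{itemize}

\begin{theorem}[Tychonoff \cite{Ty}]\label{thm:fix}
Every continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.
\end{theorem}

\section{Escape rate results}

We deal with the problem
\begin{equation}\label{QP}\tag{QP}
\begin{cases}
\min\ f(x):=\frac12\ip x{Tx}+\ip cx+\alpha\\
\text{s.t. } g_i(x):=\frac12\ip x{T_ix}+\ip{c_i}x+\alpha_i\leqslant0,\quad i\in I=\{1,\dots,m\},
\end{cases}
\end{equation}
where $T$ and the $T_i$ are self-adjoint and the $T_i$ are positive semidefinite. Put $Q(x)=\ip x{Tx}$ and $Q_i(x)=\ip x{T_ix}$. \emph{We always assume that $Q$ is a Legendre form and that the feasible set $F$ is nonempty.} By weak compactness, the minimum defining $V(R)$ is attained for large $R$, and $V(R)$ decreases to $f^*\in[-\infty,\infty)$.

The recession cone of $F$ is $0^+F=\{v\mid T_iv=0,\ \ip{c_i}v\leqslant0\ \forall i\in I\}$, see \cite[Lemma 3.2]{DT}. Let
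\[
Z=\{v\in0^+F\mid Q(v)=0\}.
\]

\noindent{\bf Condition (A).} $\ip{c_i}v=0$ whenever $v\in Z$ and $T_i\ne0$.

\smallskip
\noindent{\bf Condition (E).} $Q\geqslant0$ on $0^+F$, and $\ip{Tx+c}v\geqslant0$ for all $x\in F$, $v\in Z$.

\smallskip
Condition (E) consists of the Eaves conditions. It says exactly that $f$ is bounded below on every half-line contained in $F$. By \cite[Theorem 3.3]{DT}, (A) and (E) together imply that \eqref{QP} has a solution.

Our examples all have the same shape. Let $\mathcal U$ be a Hilbert space, $D$ an injective operator on $\mathcal U$, and $p,b\in\mathcal U$. For $x=(s,t,w,u)\in\HH=\RR^3\times\mathcal U$ consider
\begin{equation}\label{P}\tag{P}
\begin{cases}
\min\ f(x)=tw-\frac\pi2s+\|u\|^2-2s\ip bu-\|b\|^2\\
\text{s.t. } s^2+1\leqslant t,\qquad\|Du-p\|^2\leqslant w.
\end{cases}
\end{equation}
The Hessian $T$ is twice the identity plus an operator of finite rank, so $Q$ is a Legendre form. The two constraints are convex and can be satisfied strictly. Condition (A) fails for $v=(0,1,0,0)$. If $b=0$, the objective is
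\begin{equation}\label{eq:f0}
f_0(x)=tw-\tfrac\pi2s+\|u\|^2 ,
\end{equation}
and the negative spectrum of $T$ consists of the simple eigenvalue $-1$.

Four lemmas prepare the main theorem.

\begin{lemma}\label{lem:sec}
Consider \eqref{P} with $p\notin D(\mathcal U)$. For every finite dimensional affine subspace $L\subset\HH$ there are $\delta_L,C_L>0$ such that $f(x)\geqslant\delta_L\|x\|-C_L$ on $F\cap L$.
\end{lemma}
\begin{proof}
The components $u$ of the points of $L$ lie in a finite dimensional subspace $\mathcal U_0$. The linear map $(u,\lambda)\mapsto Du-\lambda p$ is injective on $\mathcal U_0\times\RR$. So there is $\delta>0$ with $\|Du-p\|^2\geqslant\delta(1+\|u\|^2)$ on $\mathcal U_0$. For $x\in F\cap L$ we have $t\geqslant1$ and $|s|\leqslant\sqrt t$, whence
\[
tw\geqslant\frac w2+\frac\delta2t+\frac\delta2t\|u\|^2,\qquad
|2s\ip bu|\leqslant\frac\delta2t\|u\|^2+\frac2\delta\|b\|^2 .
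\]
Therefore $f(x)\geqslant\frac w2+\frac\delta2t-\frac\pi2\sqrt t+\|u\|^2-(1+\frac2\delta)\|b\|^2$. Since $\|x\|\leqslant\sqrt t+t+w+\|u\|$, the assertion follows.
\end{proof}

For $\rho\in L^1(0,1)$, with positive and negative parts $\rho_\pm$, we denote by $({\rm P}_\rho)$ the problem \eqref{P} with
\[
\mathcal U=L^2(0,1),\qquad(Du)(\xi)=\xi u(\xi),\qquad p=\sqrt{\rho_+},\qquad b(\xi)=\sqrt{\frac{\rho_-(\xi)}{1+\xi^2}}.
\]
We associate with it the continuous function
\[
h_\rho(t)=\int_0^1\frac{t\rho(\xi)}{1+t\xi^2}\,d\xi-\frac\pi2\sqrt{t-1},\qquad t\geqslant1 .
\]
For $\rho\equiv1$ this is $h_1(t)=\frac\pi2(\sqrt t-\sqrt{t-1})-\sqrt t\arctan(1/\sqrt t)$, so that
\begin{equation}\label{eq:h1}
-1<h_1(t)<2 .
\end{equation}

\begin{lemma}\label{lem:red}
In $({\rm P}_\rho)$, the minimum of $f$ over the feasible points with a given coordinate $t\geqslant1$ is $h_\rho(t)$. If $C_\rho=1+\|\rho\|_{L^1}$ and $R\geqslant1+C_\rho$, then
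\[
\min_{1\leqslant t\leqslant R}h_\rho(t)\leqslant V(R)\leqslant\min_{1\leqslant t\leqslant R-C_\rho}h_\rho(t).
\]
\end{lemma}
\begin{proof}
Fix $t$ and $s$. The best choice of $w$ is $\|Du-p\|^2$, and then we minimize $t(\xi u-p)^2+u^2-2sbu$ pointwise in $\xi$. Since $pb=0$, the minimizer and the minimum are
\[
u=\frac{t\xi p+sb}{1+t\xi^2}\qquad\text{and}\qquad\frac{tp^2-s^2b^2}{1+t\xi^2}.
\]
Hence the best feasible $s$ is $\sqrt{t-1}$. The first assertion now follows from
\[
\frac{tp^2-(t-1)b^2}{1+t\xi^2}-b^2=\frac{t\,(p^2-(1+\xi^2)b^2)}{1+t\xi^2}=\frac{t\rho}{1+t\xi^2}.
\]
It gives the lower bound for $V$, because $t\leqslant\|x\|$. At the minimizer, $u^2\leqslant t|\rho|$ and $(\xi u-p)^2=(s\xi b-p)^2/(1+t\xi^2)^2\leqslant|\rho|$. Thus
\[
\|x\|^2\leqslant t+t^2+\|\rho\|_{L^1}^2+t\|\rho\|_{L^1}\leqslant(t+C_\rho)^2,
\]
which gives the upper bound.
\end{proof}

The next lemma shows that a narrow bump, placed far out, can be added to $h_\rho$ by a small change of $\rho$. For $M\geqslant1$ and $a\geqslant0$ put
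\[
B_{M,a}(t)=\frac t{1+t}\exp\big(-M(\log(1+t)-a)^2\big),\qquad t\geqslant1 .
\]

\begin{lemma}\label{lem:bump}
There is a real function $\sigma_{M,a}$ on $(0,1)$ such that
\[
B_{M,a}(t)=\int_0^1\frac{t\,\sigma_{M,a}(\xi)}{1+t\xi^2}\,d\xi\qquad\forall t\geqslant1
\]
and, with $\eta=\log(\xi^{-2}-1)$,
\[
\|\sigma_{M,a}\|_{L^1}\leqslant2e^{\pi^2M-a},\qquad|\sigma_{M,a}(\xi)|\leqslant6e^{\pi^2M-a/2-|\eta-a|}.
\]
\end{lemma}
\begin{proof}
With the principal logarithm, the function
\[
G(\zeta)=(1+\zeta)^{-1}\exp\big(-M(\log(1+\zeta)-a)^2\big)
\]
is holomorphic in $\mathbb C\setminus(-\infty,-1]$. It has continuous, mutually conjugate boundary values on the two sides of $(-\infty,-1)$, and
\begin{equation}\label{eq:G}
|G(\zeta)|\leqslant e^{\pi^2M-\eta-(\eta-a)^2}\qquad\text{if }\log|1+\zeta|=\eta .
\end{equation}
In particular, $G$ tends to $0$ uniformly at $-1$ and at infinity. Cauchy's formula on a keyhole contour gives
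\[
G(t)=-\frac1\pi\int_1^\infty\frac{\operatorname{Im}G(-r+i0)}{r+t}\,dr .
\]
As $B_{M,a}(t)=tG(t)$, the substitution $r=\xi^{-2}$ yields the representation with
\[
\sigma_{M,a}(\xi)=-\frac2{\pi\xi}\operatorname{Im}G(-\xi^{-2}+i0).
\]
We have $\xi^{-1}=(1+e^\eta)^{1/2}$, so $\xi^{-1}e^{-\eta}\leqslant e^{-\eta}+e^{-\eta/2}\leqslant2e^{-a/2+|\eta-a|}$. The pointwise bound follows from \eqref{eq:G} and the inequality $|y|-y^2\leqslant1-|y|$. Finally, $|d\xi|=\frac12\xi^3e^\eta\,d\eta$ and $\xi^2\leqslant e^{-\eta}$, so
\[
\|\sigma_{M,a}\|_{L^1}\leqslant\frac12e^{\pi^2M}\int_\RR e^{-\eta-(\eta-a)^2}d\eta=\frac{\sqrt\pi\,e^{1/4}}2\,e^{\pi^2M-a}.\qedhere
\]
\end{proof}

We call $\varphi:[1,\infty)\to(-\infty,-2]$ \emph{admissible} if it is nonincreasing and
\[
\int_1^\infty|\varphi(R)|\,R^{-2}\,dR<\infty .
\]
No continuity is required. The bound $-2$ is only a normalization, since a constant can be added to $f$.

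\begin{lemma}\label{lem:wells}
Let $\varphi$ be admissible. There are $\rho\in L^1(0,1)$ and numbers $1<t_1<t_2<\cdots$, with $t_n\to\infty$ and $t_{n+1}/t_n\to1$, such that
\begin{itemize}
\item[\rm(a)] $\min\{h_\rho(t)\mid t_n\leqslant t\leqslant t_{n+1}\}=\varphi(t_n)$ for every $n$;
\item[\rm(b)] $h_\rho>-1$ on $[1,t_1]$, and $h_\rho(t_n)\to+\infty$.
\end{itemize}
If $\varphi(R)=o(\sqrt R)$, then $\|\rho-1\|_{L^\infty}$ can be made arbitrarily small.
\end{lemma}
\begin{proof}
We add a large function $U$ to $h_1$ and then subtract one narrow bump in each interval $[t_n,t_{n+1}]$. The heights of these bumps come from Theorem \ref{thm:fix}.

\emph{Step 1: the function $U$.} For integers $j\geqslant2$ put
\[
W_j=\sum_{l\geqslant0}e^{-2l}\big(j+l+|\varphi(e^{j+l+1})|\big).
\]
Since $|\varphi|$ is nondecreasing, admissibility gives $\sum_j|\varphi(e^j)|e^{-j}<\infty$. Hence
\begin{equation}\label{eq:W}
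j+|\varphi(e^{j+1})|\leqslant W_j\leqslant W_{j+1}\leqslant e^2W_j,\qquad\sum_jW_je^{-j}<\infty .
\end{equation}
If $\varphi(R)=o(\sqrt R)$, then also $W_je^{-j/2}\to0$.

Fix an integer $j_0\geqslant2$, put $U=\sum_{j\geqslant j_0}W_jB_{1,j}$, and write $z=\log(1+t)$. For $z\in[j,j+1]$ and $l\in\mathbb Z$ we have $(z-j-l)^2\geqslant l^2/2-1$. So \eqref{eq:W} gives
\begin{equation}\label{eq:U}
\frac{W_j}{2e}\leqslant U(t)\leqslant C_0W_j\qquad\text{if }z\in[j,j+1],\ j\geqslant j_0,
\end{equation}
where $C_0=\sum_{l\in\mathbb Z}e^{2|l|+1-l^2/2}$. Let $C_1=2(C_0+1)$.

\emph{Step 2: the bumps.} For each integer $N\geqslant1$ choose $M(N)\geqslant2$ with
\[
C_1e^2\exp\Big(-\frac{M(N)-2}{4N^2}\Big)\leqslant\frac1{2N}.
\]
Choose positive integers $N_j\to\infty$, independent of $j_0$, which grow so slowly that the numbers $\Lambda_j=N_je^{\pi^2M(N_j)}$ satisfy
\begin{equation}\label{eq:slow}
\sum_j\Lambda_jW_je^{-j}<\infty,\qquad\text{and}\qquad\Lambda_jW_je^{-j/2}\to0\ \text{ if }\varphi(R)=o(\sqrt R).
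\end{equation}
Divide each interval $[j,j+1]$, $j\geqslant j_0$, of the $z$-axis into $N_j$ equal parts. On the $t$-axis these parts become consecutive intervals $\Delta_n=[t_n,t_{n+1}]$, $n\geqslant1$, with $t_1=e^{j_0}-1$, $t_n\to\infty$ and $t_{n+1}/t_n\to1$. Let $j(n)$ be the index $j$ from which $\Delta_n$ comes, let $a_n$ be the midpoint of the corresponding part of the $z$-axis, and put $B_n=B_{M(N_{j(n)}),a_n}$.

Let $j=j(n)$, and let $t\geqslant1$ lie outside the interior of $\Delta_n$. Then $|z-a_n|\geqslant1/(2N_j)$ and $2(z-a_n)^2\geqslant(z-j)^2-2$. By the choice of $M(N_j)$,
\begin{equation}\label{eq:tail}
C_1B_n(t)\leqslant\frac1{2N_j}B_{1,j}(t).
\end{equation}
Let $\Theta=\prod_{n\geqslant1}[0,C_1W_{j(n)}]$, a compact convex subset of $\RR^{\mathbb N}$ in the product topology. Summing \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:half}
\sum_{n:\ t\notin\operatorname{int}\Delta_n}\theta_nB_n(t)\leqslant\frac12U(t)\qquad\forall\theta\in\Theta,\ \forall t\geqslant1 .
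\end{equation}

\emph{Step 3: the heights.} For $\theta\in\Theta$ define
\[
\Phi_n(\theta)=\min_{t\in\Delta_n}\frac{h_1(t)+U(t)-\sum_{l\ne n}\theta_lB_l(t)-\varphi(t_n)}{B_n(t)} .
\]
By \eqref{eq:tail} and \eqref{eq:W}, the series converges uniformly on $\Theta\times\Delta_n$, so $\Phi_n$ is continuous. By \eqref{eq:h1}, \eqref{eq:half} and $\varphi\leqslant-2$, the numerator is positive. At the point where $z=a_n$, the denominator is at least $1/2$, and the numerator is at most
\[
2+C_0W_{j(n)}+|\varphi(t_n)|\leqslant(C_0+1)W_{j(n)}
\]
by \eqref{eq:W} and \eqref{eq:U}. Thus $\Phi=(\Phi_n)$ maps $\Theta$ continuously into itself and has a fixed point $\theta$. Put
\[
h=h_1+U-\sum_n\theta_nB_n .
\]
The equation $\Phi_n(\theta)=\theta_n$ says that $(h-\varphi(t_n))/B_n$ has minimum $0$ on $\Delta_n$. This is (a) for $h$. By \eqref{eq:h1} and \eqref{eq:half}, we have $h>-1+U/2$ on $[1,t_1]$ and at every $t_n$. In view of \eqref{eq:U} and $W_j\to\infty$, this gives (b) for $h$.

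\emph{Step 4: the density.} Let
\[
\rho=1+\sum_{j\geqslant j_0}W_j\sigma_{1,j}-\sum_n\theta_n\sigma_{M(N_{j(n)}),a_n}.
\]
By Lemma \ref{lem:bump}, the $L^1$ norms of the terms belonging to an index $j$ add up to at most $2(1+C_1)\Lambda_jW_je^{-j}$. By \eqref{eq:slow} the series converge absolutely in $L^1$, and termwise integration gives $h_\rho=h$. The pointwise bound of Lemma \ref{lem:bump} gives, almost everywhere,
\[
|\rho-1|\leqslant6(1+C_1)\sum_{j\geqslant j_0}\Lambda_jW_je^{-j/2}e^{1-|\eta-j|}\leqslant C_2\sup_{j\geqslant j_0}\Lambda_jW_je^{-j/2},
\]
with an absolute constant $C_2$. If $\varphi(R)=o(\sqrt R)$, the right-hand side tends to $0$ as $j_0\to\infty$.
\end{proof}

\begin{theorem}[Prescribed rate theorem]\label{thm:main}
For every admissible $\varphi$ there is $\rho\in L^1(0,1)$ such that $({\rm P}_\rho)$ has the following properties.
\begin{itemize}
\item[\rm(i)] For every $\varepsilon\in(0,1)$ and all sufficiently large $R$,
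\[
\varphi(R)\leqslant V(R)\leqslant\varphi((1-\varepsilon)R).
\]
\item[\rm(ii)] For every finite dimensional affine subspace $L$ there are $\delta_L,C_L>0$ with $f(x)\geqslant\delta_L\|x\|-C_L$ on $F\cap L$.
\item[\rm(iii)] For every $\beta\in\RR$, all connected components of $\{x\in F\mid f(x)\leqslant\beta\}$ are bounded.
\end{itemize}
If $\varphi(R)=o(\sqrt R)$, then $\rho$ can be taken positive and arbitrarily close to $1$ in $L^\infty$. In this case the objective is the function $f_0$ of \eqref{eq:f0}, and only the affine part of the second constraint depends on $\varphi$.
\end{theorem}
\begin{proof}
Take $\rho$ and $t_n$ from Lemma \ref{lem:wells}. If $R$ is large and $t_n\leqslant R\leqslant t_{n+1}$, then $h_\rho\geqslant\varphi(t_n)\geqslant\varphi(R)$ on $[1,R]$. So $V(R)\geqslant\varphi(R)$ by Lemma \ref{lem:red}. Let $l$ be the largest index with $t_{l+1}\leqslant R-C_\rho$. The same lemma gives $V(R)\leqslant\varphi(t_l)$, and $t_l/R\to1$ as $R\to\infty$. This proves (i).

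If $p=Du_0$ for some $u_0$, then $f$ is constant on the feasible half-line $\{(0,t,0,u_0)\mid t\geqslant1\}$, and $h_\rho$ is bounded above. This contradicts $h_\rho(t_n)\to\infty$. Hence Lemma \ref{lem:sec} applies and gives (ii).

Let $S\subset F$ be connected, with $f\leqslant\beta$ on $S$. The coordinates $t$ of the points of $S$ form an interval which omits $t_n$ for all large $n$. So $t$, and with it $s$, is bounded on $S$. On $S$ we then have $w\geqslant0$ and $\beta\geqslant w+\|u\|^2-C\|u\|-C$ for some constant $C$. Thus $w$ and $u$ are bounded too, which proves (iii).

The last assertion follows from Lemma \ref{lem:wells}, since $\rho>0$ implies $b=0$.
\end{proof}

We record two consequences. The first concerns the sequence used in the existence proofs of \cite{DT}.

\begin{corollary}\label{cor:rate}
Let $0<r_1\leqslant r_2\leqslant\cdots$ tend to infinity. There is a problem $({\rm P}_\rho)$, with objective $f_0$, finite value $f^*$, and properties {\rm(ii)} and {\rm(iii)}, for which the points $x^k$ of least norm in $\{x\in F\mid f_0(x)\leqslant f^*+1/k\}$ satisfy
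\[
\lim_{k\to\infty}\|x^k\|/r_k=1 .
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to $\varphi(R)=-3+1/\max(\{1\}\cup\{k\mid r_k\leqslant R\})$. For $k\geqslant2$, the inequality $\varphi(R)\leqslant-3+1/k$ is equivalent to $R\geqslant r_k$. By (i), $f^*=-3$ and $V(R)>f^*$ for all large $R$, so $\|x^k\|\to\infty$. For large $k$ we get $\varphi(\|x^k\|)\leqslant V(\|x^k\|)\leqslant-3+1/k$, that is, $\|x^k\|\geqslant r_k$. Also $V(r_k/(1-\varepsilon))\leqslant\varphi(r_k)\leqslant-3+1/k$ for large $k$, so $\|x^k\|\leqslant r_k/(1-\varepsilon)$.
\end{proof}

\begin{corollary}\label{cor:curve}
There are problems $({\rm P}_\rho)$ with objective $f_0$, one with $f^*$ finite and one with $f^*=-\infty$, with the following properties. The minimum is attained on every nonempty finite dimensional section of $F$, but not on $F$. Moreover, no continuous curve $x:[0,\infty)\to F$ satisfies $f_0(x(\tau))\to f^*$ as $\tau\to\infty$.
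\end{corollary}
\begin{proof}
Take $\varphi(R)=-3+1/R$ and $\varphi(R)=-2-\log R$. Attainment on sections follows from (ii). By (i), $V(R)>f^*$ for all large $R$, so there is no solution and no bounded minimizing curve. A continuous minimizing curve lies in a sublevel set, so it would be bounded by (iii).
\end{proof}

If only the failure of the test on sections is wanted, there is an example in closed form, in which both constraint operators are compact.

\begin{example}
In $\RR^3\times\ell^2$ consider
\[
\min\ tw-\frac\pi2s+\sum_{j\geqslant1}u_j^2\qquad\text{s.t.}\qquad s^2+1\leqslant t,\quad\sum_{j\geqslant1}\frac{(u_j-1)^2}{j^2}\leqslant w .
\]
This is \eqref{P} with $D=\operatorname{diag}(1/j)$, $b=0$ and $p=(1/j)_j\notin D(\ell^2)$. By Lemma \ref{lem:sec}, the objective is coercive on every finite dimensional section. For fixed $t$, the minimum is
\[
\sum_{j\geqslant1}\frac t{j^2+t}-\frac\pi2\sqrt{t-1}=-\frac12+\frac{\pi\sqrt t}{e^{2\pi\sqrt t}-1}+\frac\pi2\big(\sqrt t-\sqrt{t-1}\big),
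\]
by the partial fraction expansion of $\coth$. So the infimum is $-1/2$, and it is not attained.
\end{example}

Corollary \ref{cor:curve} uses two constraints and one negative eigenvalue. The next statement shows that with fewer of either, property (ii) implies solvability. Part (a) is a variant of \cite[Theorem 3.2]{DT}, and part (b) is a standard recession argument.

\begin{theorem}\label{thm:min}
Consider \eqref{QP}, where $Q$ is a Legendre form and $F\ne\emptyset$. A solution exists in each of the following cases:
\begin{itemize}
\item[\rm(a)] $m=1$, and $f$ is bounded below on every plane section of $F$;
\item[\rm(b)] $Q\geqslant0$, and $f$ is unbounded above on every half-line in $F$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Condition (E) holds. If (A) holds too, we apply \cite[Theorem 3.3]{DT}. Otherwise there is $v\in Z$ with $\ip{c_1}v=-1$, and $x+g_1(x)v\in F$ for every $x\in\HH$. Applying (E) at this point gives $\ip{Tx+c}v\geqslant0$ for all $x\in\HH$. Hence $Tv=0$ and $\lambda:=\ip cv\geqslant0$. The function
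\[
\psi(x):=f(x+g_1(x)v)=f(x)+\lambda g_1(x)
\]
is bounded below on every line, because $x\mapsto x+g_1(x)v$ maps a line into a plane section of $F$. Thus $T+\lambda T_1$ is positive semidefinite and $c+\lambda c_1$ is orthogonal to its kernel. By (L2), applied to $Q+\lambda Q_1$, the function $\psi$ has a minimizer $\bar x$ on $\HH$. Since $\psi\leqslant f$ on $F$, the point $\bar x+g_1(\bar x)v$ solves \eqref{QP}.

(b) Let $S$ be a nonempty sublevel set of $f$ on $F$. It is closed and convex. Suppose that $x^k\in S$, $\|x^k\|\to\infty$ and $v^k=x^k/\|x^k\|\rightharpoonup v$. Then $Q(v^k)\to0=Q(v)$, so $v^k\to v$. Hence $v$ is a nonzero recession direction of $S$, contrary to the assumption. Therefore $S$ is bounded, and $f$ attains its minimum on it.
\end{proof}

We turn to the information which sections of low dimension do give, for arbitrary $m$. In finite dimension the first of the following two lemmas is well known; compare the proof of \cite[Lemma 3]{MNS}.

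\begin{lemma}\label{lem:Z}
If $Q\geqslant0$ on $0^+F$, then $Z$ is a finite union of finitely generated convex cones, and $\ip{Tv}{v'}=0$ whenever $v,v'$ belong to the same cone.
\end{lemma}
\begin{proof}
For $P\subset I$ put
\begin{align*}
N_P&=\{v\mid T_iv=0\ \forall i\in I,\ \ip{c_i}v=0\ \forall i\in P\},\\
L_P&=\{v\in N_P\mid\ip{Tv}y=0\ \forall y\in N_P\}.
\end{align*}
By (L1), $L_P$ is finite dimensional. So $L_P\cap0^+F$ is a finitely generated cone contained in $Z$, and the bilinear form vanishes on it. Conversely, let $v\in Z$ and $P=\{i\mid\ip{c_i}v=0\}$. For $y\in N_P$ and small $|\tau|$ we have $v+\tau y\in0^+F$, so $2\tau\ip{Tv}y+\tau^2Q(y)\geqslant0$. Hence $\ip{Tv}y=0$, and $v\in L_P$.
\end{proof}

We shall use the following identities, valid for $x\in\HH$ and $z\in Z$:
\begin{equation}\label{eq:id}
f(x)=\ip{Tx+c}z+f(x-z),\qquad g_i(x)=\ip{c_i}z+g_i(x-z).
\end{equation}

\begin{lemma}\label{lem:blow}
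Assume {\rm(E)}. Let $R_k\to\infty$, $x^k\in F$, $\|x^k\|\leqslant R_k$ and $\sup_kf(x^k)<\infty$. Along a subsequence one can write
\[
x^k=z^k+\sqrt{R_k}\,y^k,\qquad z^k\in Z,\qquad y^k\rightharpoonup y,\qquad\ip{Tz^k}y=0,
\]
in such a way that each $i\in I$ is of one of the following types:
\begin{itemize}
\item[\rm(a)] $\ip{c_i}{z^k}<0$ for all $k$;
\item[\rm(b)] $\ip{c_i}{z^k}=0$ for all $k$, $T_iy=0$ and $\ip{c_i}y\leqslant0$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $d_k=\max\{\operatorname{dist}(x^k,Z),\sqrt{R_k}\}$. We pass to subsequences without changing the notation. By Lemma \ref{lem:Z}, we may assume that a point of $Z$ nearest to $x^k$ has the form $\sum_ja_{jk}e_j$, where $a_{jk}\geqslant0$ and the finitely many vectors $e_j$ generate one fixed cone of that lemma. We may also assume that each $a_{jk}/d_k$ has a limit in $[0,\infty]$. Let $J$ be the possibly empty set of those $j$ for which the limit is infinite, and assume $a_{jk}>0$ for $j\in J$. Put
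\[
z^k=\sum_{j\in J}a_{jk}e_j,\qquad y^k=\frac{x^k-z^k}{d_k}.
\]
The sequence $\{y^k\}$ is bounded, so we may assume $y^k\rightharpoonup y$. By \eqref{eq:id},
\[
f(x^k)=\sum_{j\in J}a_{jk}\ip{Tx^k+c}{e_j}+\tfrac12d_k^2Q(y^k)+O(d_k).
\]
The left-hand side is bounded above, and every term of the sum is nonnegative by (E). It follows that
\begin{equation}\label{eq:Qy}
Q(y)\leqslant\liminf_kQ(y^k)\leqslant\limsup_kQ(y^k)\leqslant0,
\end{equation}
and that every term of the sum is $O(d_k^2)$. Hence $\ip{Tx^k+c}{e_j}/d_k\to0$ for $j\in J$. As $\ip{Tz^k}{e_j}=0$, this means that $\ip{Ty}{e_j}=0$ for $j\in J$. Thus $\ip{Tz^k}y=0$.

If $\ip{c_i}{e_j}<0$ for some $j\in J$, then $i$ is of type (a), and $\ip{c_i}{z^k}/d_k\to-\infty$. Otherwise $\ip{c_i}{z^k}=0$, and $g_i(d_ky^k)\leqslant0$ by \eqref{eq:id}. Dividing this inequality by $d_k^2$ gives $Q_i(y)=0$. Dropping its quadratic term and dividing by $d_k$ gives $\ip{c_i}y\leqslant0$. So $i$ is of type (b).

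We claim that $d_k/\sqrt{R_k}$ is bounded. If not, we may assume that $d_k^2/R_k\to\infty$ and $d_k=\operatorname{dist}(x^k,Z)$. Feasibility gives $d_k^2Q_i(y^k)=Q_i(x^k)=O(R_k)$, so $T_iy=0$ for all $i\in I$. By the preceding paragraph, $z^k+d_ky\in0^+F$ for large $k$. Then (E) gives
\[
0\leqslant Q(z^k+d_ky)=d_k^2Q(y).
\]
Together with \eqref{eq:Qy}, this shows that $Q(y^k)\to Q(y)=0$. Hence $z^k+d_ky\in Z$, and $y^k\to y$ by the Legendre property. We arrive at the contradiction $d_k=\operatorname{dist}(x^k,Z)\leqslant d_k\|y^k-y\|=o(d_k)$.

So we may assume that $d_k/\sqrt{R_k}\to d\in[1,\infty)$. It remains to replace $y^k$ by $d_ky^k/\sqrt{R_k}$ and $y$ by $dy$.
\end{proof}

\begin{theorem}[Eaves-type estimate without (A)]\label{thm:eaves}
Consider \eqref{QP}, where $Q$ is a Legendre form, $F\neq\emptyset$ and {\rm(E)} holds. Then the limit
\[
\lambda=\lim_{R\to\infty}V(R)/R
\]
exists and belongs to $(-\infty,0]$. If $\lambda<0$, there is a curve $\gamma(\tau)=\bar x+\tau\bar y+\tau^2\bar v$, feasible for all large $\tau$, along which $f\to-\infty$. In particular, if $f$ is bounded below on every plane section of $F$, then $V(R)=o(R)$.
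\end{theorem}
\begin{proof}
Put $\lambda=\liminf_{R\to\infty}V(R)/R$. Since $V$ is nonincreasing, the upper limit of $V(R)/R$ is at most $0$. So there is nothing to prove if $\lambda=0$.

Let $\lambda\in[-\infty,0)$. Choose $R_k\to\infty$ and $x^k\in F$ with $\|x^k\|\leqslant R_k$ and $f(x^k)/R_k\to\lambda$. Apply Lemma \ref{lem:blow} and put $v^k=z^k/R_k$. Then $\nu_k:=\max\{1,\|v^k\|\}\to1$, and \eqref{eq:id} gives
\begin{align*}
f(x^k)/R_k&=\ip{Tx^k+c}{v^k}+\tfrac12Q(y^k)+o(1),\\
0\geqslant g_i(x^k)/R_k&=\ip{c_i}{v^k}+\tfrac12Q_i(y^k)+o(1).
\end{align*}
By (E) and the boundedness of $\{y^k\}$, the first line shows that $\lambda>-\infty$. By weak lower semicontinuity,
\begin{equation}\label{eq:ls}
\limsup_k\ip{Tx^k+c}{v^k}\leqslant\lambda-\tfrac12Q(y),\qquad\limsup_k\ip{c_i}{v^k}\leqslant-\tfrac12Q_i(y).
\end{equation}

Let $\lambda<\mu<0$. Choose $\theta\in(0,1)$ with $\lambda-\frac12(1-\theta^2)Q(y)<\mu$. We can now fix $k$ so large that
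\begin{align}
\kappa:=\ip{Tx^k+c}{v^k}+\tfrac12\theta^2Q(y)&<\mu\nu_k,\notag\\
\ip{c_i}{v^k}+\tfrac12\theta^2Q_i(y)&<0\quad\text{for all $i$ of type (a)}.\label{eq:neg}
\end{align}
Indeed, \eqref{eq:neg} holds by the definition of type (a) if $Q_i(y)=0$, and the remaining inequalities follow from \eqref{eq:ls}. Put
\[
\gamma(\tau)=x^k+\theta\tau y+\tau^2v^k,\qquad\tau\geqslant0 .
\]
For $i$ of type (a), $g_i(\gamma(\tau))$ is a quadratic polynomial in $\tau$ whose leading coefficient is negative by \eqref{eq:neg}. For $i$ of type (b), $g_i(\gamma(\tau))=g_i(x^k)+\theta\tau\ip{c_i}y\leqslant0$. So $\gamma(\tau)\in F$ for large $\tau$. Since $Q(v^k)=\ip{Tv^k}y=0$,
\[
f(\gamma(\tau))=\kappa\tau^2+O(\tau)\to-\infty .
\]
For large $R$ define $\tau>0$ by $\|x^k\|+\tau\|y\|+\nu_k\tau^2=R$. Then $V(R)\leqslant f(\gamma(\tau))$, and therefore $\limsup_{R\to\infty}V(R)/R\leqslant\kappa/\nu_k<\mu$. Letting $\mu$ decrease to $\lambda$ shows that the limit exists.

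Finally, boundedness below on plane sections implies (E) and excludes the curve $\gamma$, so it forces $\lambda=0$.
\end{proof}

The case $\lambda<0$ does occur: the problem $\min\{-s^2\mid s^2\leqslant t\}$ in $\RR^2$ satisfies (E) and has $\lambda=-1$. The next example shows that $o(R)$ cannot be replaced by any smaller order, even for two constraints and under property (ii) of Theorem \ref{thm:main}.

\begin{example}\label{ex:sharp}
Let $\omega(R)=o(R)$. For $n\geqslant n_0$, with $n_0\geqslant1$ large, the numbers
\[
\varepsilon_n=2^{-n}+\sup_{R\geqslant4^n}|\omega(R)|/R
\]
are finite and decrease to $0$. For such $n$, put $\rho=1$ on the left half of $(2^{-n-1},2^{-n})$. On the right half, let $\rho$ be the negative constant whose integral there is $-6(\varepsilon_n-\varepsilon_{n+1})$. Put $\rho=0$ elsewhere.

Then $\rho\in L^1$ and $\int_0^1\rho_+\xi^{-2}d\xi=\infty$, that is, $p\notin D(\mathcal U)$. By Lemma \ref{lem:sec}, the objective of $({\rm P}_\rho)$ is coercive on every finite dimensional section. Now let $4^n\leqslant R<4^{n+1}$ with $n$ large, and let $t=R/2$. We have $\rho_+\leqslant1$, and $1+t\xi^2\leqslant3$ on $(0,2^{-n})$. So Lemma \ref{lem:red} and \eqref{eq:h1} give
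\[
V(R)\leqslant h_\rho(t)\leqslant h_1(t)-\frac t3\int_0^{2^{-n}}\rho_-\,d\xi\leqslant2-R\varepsilon_n\leqslant-|\omega(R)| .
\]
\end{example}

\section{Conclusions}

We have examined what is left of the existence theorems of \cite{DT} for Legendre objectives when condition (A) is removed. For any number of convex quadratic constraints, boundedness below on half-lines gives $V(R)=O(R)$, and boundedness below on plane sections gives $V(R)=o(R)$. Both estimates are sharp, and coercivity on all finite dimensional sections does not improve the second. With two constraints, such coercivity implies neither a finite infimum nor the attainment of a finite infimum. There may be no minimizing curve, and the approximate solutions of least norm may escape at any rate.

Our description of the possible functions $V$, up to an additive constant and a factor $1+o(1)$ in the radius, is complete for problems which are bounded below, since every bounded nonincreasing function occurs. It is not complete for problems which satisfy (E) and are unbounded below. Theorem \ref{thm:main} requires $\int_1^\infty|\varphi(R)|R^{-2}dR<\infty$, and beyond this range Example \ref{ex:sharp} gives only a one-sided bound. We do not know which nonincreasing functions $\varphi(R)=o(R)$ with a divergent integral can be realized.

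\begin{thebibliography}{99}

\bibitem{BK} E. G. Belousov, D. Klatte, A Frank-Wolfe type theorem for convex polynomial programs, \emph{Comput. Optim. Appl.} 22 (2002), 37--48.

\bibitem{BT} D. P. Bertsekas, P. Tseng, Set intersection theorems and existence of optimal solutions, \emph{Math. Program.} 110 (2007), 287--314.

\bibitem{BS} J. F. Bonnans, A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{DS} A. Del Pia, B. Sommerfeld, Frank-Wolfe theorems for mixed integer quadratic optimization, arXiv:2611.15055.

\bibitem{DT} V. V. Dong, N. N. Tam, On the solution existence of nonconvex quadratic programming problems in Hilbert spaces, arXiv:1604.04841.

\bibitem{Eaves} B. C. Eaves, On quadratic programming, \emph{Management Sci.} 17 (1971), 698--711.

\bibitem{EHN} H. W. Engl, M. Hanke, A. Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.

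\bibitem{FW} M. Frank, P. Wolfe, An algorithm for quadratic programming, \emph{Naval Res. Logist. Quart.} 3 (1956), 95--110.

\bibitem{GMM} S. Gonzalez Zerbo, A. Maestripieri, F. Mart\'inez Per\'ia, Quadratic programming with one quadratic constraint in Hilbert spaces, arXiv:2303.05204.

\bibitem{Hestenes} M. R. Hestenes, Applications of the theory of quadratic forms in Hilbert space to the calculus of variations, \emph{Pacific J. Math.} 1 (1951), 525--581.

\bibitem{LZ} Z.-Q. Luo, S. Zhang, On extensions of the Frank-Wolfe theorems, \emph{Comput. Optim. Appl.} 13 (1999), 87--110.

\bibitem{MNS} J. E. Mart\'inez-Legaz, D. Noll, W. Sosa, Non-polyhedral extensions of the Frank-and-Wolfe theorem, arXiv:1805.03451.

\bibitem{NNS} H.-Q. Nguyen, V.-B. Nguyen, R.-L. Sheu, Extension of Eaves theorem for determining the boundedness of convex quadratic programming problems, \emph{Taiwanese J. Math.} 24 (2020), 1551--1563.

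\bibitem{Ng} V. Nguyen, Attainment boundaries and escape rates in asymptotically conic optimization, arXiv:2608.10341.

\bibitem{Pham} T.-S. Pham, Tangencies and polynomial optimization, arXiv:1902.06041.

\bibitem{Ty} A. Tychonoff, Ein Fixpunktsatz, \emph{Math. Ann.} 111 (1935), 767--776.

\end{thebibliography}
\end{document}
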